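# Distribution-free confidence band for persistent homology of a relaxed density filtration on Rips complex

Claude

*Autonomous unpublished manuscript*

Shin [2016] sought a confidence band for the persistent homology of a density filtration on a Rips complex of fixed radius. The band proposed there is asymptotic, needs Euclidean data, and contains a term which in general does not vanish as the sample grows. This report gives a finite-sample band which is valid for i.i.d. data from every distribution on every separable metric space.

We change the filtration in two ways. Density is attached to simplices instead of vertices, as in Sheehy [2012], and pairs of points which violate the Rips condition are allowed at a price $\lambda$. For this relaxed filtration, with probability at least $1-\alpha$, the sample and population diagrams are within bottleneck distance

$$
\delta_n:=\sqrt{\frac{32\,\bigl(3\lambda+\log(2/\alpha)\bigr)}{n}} \tag{1}
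$$

in all degrees and at all radii simultaneously. The dimension does not appear, and the two diagrams are compared at exactly the same radius. For fixed $\alpha<1/4$ and $3\le\lambda\le n$, the order $\sqrt{\lambda/n}$ is minimax optimal over spaces and distributions. Some relaxation is necessary: without it, no band has a width that shrinks uniformly over distributions, even in the plane. We prove that the unrelaxed diagram is nevertheless strongly consistent for every distribution, at each fixed radius and degree.

Section 1 reviews earlier work and defines the filtration. Section 2 constructs the band. Section 3 treats the unrelaxed filtration, and section 4 proves the lower bounds.

## 1 Summary of Shin [2016] and related work

Following Bobrowski et al. [2017], Shin [2016] filters the union of $r$-balls around the data by the values of a kernel density estimator $\widehat p_r$ at their centers. The resulting diagram is compared with that of $p_r=\mathbb E\widehat p_r$ through the bound $\|\widehat p_r-p_r\|_\infty+\widehat c_r$, where $\widehat c_r$ measures the variation of $\widehat p_r$ over one ball. The first term is bootstrapped. The second does not tend to zero in general when $r$ is fixed. The result is then carried over to the Rips complex by placing it between two Čech complexes. Such a sandwich does not by itself control the homology of its middle term, so we do not use that step.

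The bands of Fasy et al. [2014] and Chazal et al. [2018] concern functions on Euclidean space. Oudot and Waas [2026] show that a single filtered Rips complex estimates the persistent homology of a function, given an upper curvature bound and a small radius. For general metric spaces, the closest result is the Gromov–Prohorov stability of Sheehy's subdivision-Rips bifiltration, due to Blumberg and Lesnick [2024]. Their interleaving moves the radius as well as the density level, so it does not control the diagram at a given radius. Moreover, the Prohorov distance between a sample and its population has no distribution-free rate. They also observe that filtering by vertex degree is discontinuous in the data, which is our reason for attaching density to simplices.

The highest birth level of our diagram is the optimum of a dense quadratic program, and estimating such optima from random vertices is a classical problem. The rate $n^{-1/2}$ for Max-Cut and dense constraint satisfaction was obtained recently [Bender and Krauthgamer, 2026, Bei and Wu, 2026, He, 2026]. Rescaling a bound of that kind to coefficients of size $\lambda$ gives $\lambda/\sqrt n$, for one number at one radius. For testing large cliques, Blais and Seth [2023] obtained bounds which are optimal up to logarithms, using graph containers. Here we control the whole two-parameter filtration, with the optimal factor $\sqrt\lambda$.

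### 1.1 Notation and Assumptions

**Assumption 1.** *$(\mathbb X,\rho)$ is a separable metric space, and $X_1,\dots,X_n$ are i.i.d. from a Borel probability measure $P$ on $\mathbb X$.*

This assumption holds throughout. Let $P_n$ be the empirical measure, and let $Q,Q'$ denote arbitrary Borel probability measures. For $r>0$ put

$$
a_r(x,y):=\mathbf 1\{\rho(x,y)\ge 2r\}.
$$

The simplices of the Rips complex of radius $r$ are the finite sets on which $a_r$ vanishes.

Let $U(Q):=\{u\in L^2(Q):0\le u\le1\}$, with the norm topology. An element $u$ describes a subpopulation. Its *mass* and its *conflict* are

$$
m_Q(u):=\int(2u-u^2)\,dQ,\qquad c_{Q,r}(u):=\iint a_r(x,y)u(x)u(y)\,dQ(x)\,dQ(y).
$$

**Definition 1.** *For $\lambda\in[1,\infty]$, with the convention $\infty\cdot0=0$, define*

$$
F^\lambda_{Q,r}(u):=m_Q(u)-\lambda\,c_{Q,r}(u),\qquad D^\lambda_L(Q,r):=\{u\in U(Q):F^\lambda_{Q,r}(u)>L\}. \tag{2}
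$$

*We write $\mathrm{PH}^\lambda_k(Q,r)$ for the degree $k$ persistence diagram of $\{D^\lambda_L(Q,r)\}_{L\in\mathbb R}$, in singular homology over a fixed field. The filtration is called relaxed if $\lambda<\infty$ and unrelaxed if $\lambda=\infty$.*

For an indicator $u=\mathbf 1_S$, the score in (2) is $Q(S)$ minus $\lambda$ times the mass of the pairs in $S$ which violate the Rips condition. The score is a version of the quadratic program of Motzkin and Straus [1965]. A related relaxation of the Rips complex, by a double integral on a space of measures, appears in Adams et al. [2024].

The sets in (2) grow as $r$ increases or $L$ decreases. For $L<0$ they are star-shaped about $0$, hence contractible. For $Q=P_n$ they depend on the data only through the Rips graph.

**Lemma 1.** *Let $Q$ have finite support and let $L\ge0$. Then $D^\infty_L(Q,r)$ is homotopy equivalent, compatibly with the inclusions in $L$, to the subcomplex of the barycentric subdivision of the Rips complex of $\operatorname{supp}Q$ spanned by the simplices $\sigma$ with $Q(\sigma)>L$.*

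*Proof.* The map $u\mapsto2u-u^2$ is a homeomorphism of the cube $U(Q)$. It preserves supports and makes $m_Q$ linear. The set $\{c_{Q,r}=0\}$ is the union of the faces $[0,1]^\sigma$ over Rips simplices $\sigma$. The standard triangulation of this union has vertices $0$ and $\mathbf 1_\sigma$, and its simplices are the chains under inclusion. A strict upper level set of a simplexwise linear function deformation retracts onto the subcomplex spanned by the vertices above the level. $\Box$

Thus the unrelaxed sample filtration is Sheehy's density filtration of the Rips complex. At $L=0$ it is the Rips complex itself.

#### 1.1.1 Key results

We use the following published results.

* **Stability** [Chazal et al., 2016]. A persistence module is q-tame if its maps between distinct levels have finite rank. Such modules have diagrams, and a $\delta$-interleaving implies bottleneck distance $d_B\le\delta$. Continuous functions on compact polyhedra give q-tame modules.
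* **Minimax** [Sion, 1958]. Let $\Gamma(v,g)$ be concave and upper semicontinuous in $v$ on a compact convex set, and convex and lower semicontinuous in $g$ on a convex set. Then $\sup_v\inf_g\Gamma=\inf_g\sup_v\Gamma$.
* **Contraction** [Ledoux and Talagrand, 1991, (4.20)]. Let $\epsilon_i$ be independent uniform signs and let $T\subset\mathbb R^n$ be bounded. If $\varphi$ is $\ell$-Lipschitz with $\varphi(0)=0$, and $\Psi$ is convex and increasing, then $\mathbb E\Psi(\sup_{t\in T}\sum_i\epsilon_i\varphi(t_i))\le\mathbb E\Psi(\ell\sup_{t\in T}\sum_i\epsilon_it_i)$.
* **Multicover nerve theorem** [Sheehy, 2012, Blumberg and Lesnick, 2024]. Take finitely many open balls in a normed space $\mathbb R^d$. The sets of points covered at least $j$ times have the same persistent homology in $j$ as the subcomplexes of the subdivided nerve spanned by the simplices with at least $j$ vertices.
* **Sparse codes** [Gallager, 1963]. There is $\gamma\in(0,1)$ with the following property. For every large $M$ divisible by $6$, some $(M/2)\times M$ matrix over $\mathbb F_2$ has three ones in each column and no nonzero kernel vector of weight less than $\gamma M$.

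## 2 How to calculate a distribution-free confidence band

In this section $\lambda<\infty$, and we write $F_{Q,r}$ for $F^\lambda_{Q,r}$. We first show that the diagram exists and can be calculated in a dimension which depends only on $\lambda$.

**Lemma 2.** *For every $Q$ and $r$, the filtration $\{D_L^\lambda(Q,r)\}_L$ has the same persistent homology as the upper level sets of a $4\lambda^{3/2}$-Lipschitz function $f$ on a cube $I=[-\sqrt\lambda,\sqrt\lambda]^q$, where $q\le\lambda^2$. In particular it is q-tame.*

*Proof.* Let $(\gamma_j,e_j)$ be the eigenvalues and orthonormal eigenfunctions of the operator with kernel $a_r$ on $L^2(Q)$. Since $\sum_j\gamma_j^2\le1$, at most $\lambda^2$ eigenvalues are below $-1/\lambda$. Index them by $1,\dots,q$ and put

$$
Tu:=\bigl(\sqrt{\lambda|\gamma_j|}\,\langle u,e_j\rangle\bigr)_{j\le q}\in I.
$$

The function

$$
F_{Q,r}(u)-|Tu|^2=2\langle1,u\rangle-\|u\|^2-\lambda\sum_{j>q}\gamma_j\langle u,e_j\rangle^2
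$$

is concave. Hence $H(u,z):=F_{Q,r}(u)-|z-Tu|^2$ is concave in each variable separately. Define $f(z):=\sup_{u\in U(Q)}H(u,z)$. Its Lipschitz constant is at most $2\operatorname{diam}I\le4\lambda^{3/2}$.

The set $\{H>L\}$ is open in $U(Q)\times I$. It projects onto $D^\lambda_L(Q,r)$ and onto $\{f>L\}$, with convex fibers in both cases. Each projection has constant local sections, which a partition of unity combines into a global section. Straight lines in the fibers then show that both projections are homotopy equivalences. They commute with the inclusions in $L$. $\Box$

For $Q=P_n$, each value of $f$ is a convex quadratic program in at most $n$ variables. Triangulating $I$ gives the diagram to accuracy $\varepsilon\le1/2$ from one eigendecomposition, $(\lambda/\varepsilon)^{O(\lambda^2)}$ such programs, and a complex of that size. This is polynomial in $n$ and $1/\varepsilon$ for fixed $\lambda$, although it is impractical for large $\lambda$.

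The sample and population filtrations lie in different spaces, so we cannot compare their scores in the supremum norm. The following quantity replaces that norm. For a finite measure $\Lambda$, let $\mathcal G(\Lambda)$ be the convex hull of the functions

$$
g_{r,\xi}(x):=\int a_r(x,y)\,d\xi(y),\qquad r>0,\quad 0\le\xi\le\Lambda .
$$

Define

$$
h_g:=(1-\lambda g)_+^2,\qquad \Delta(Q,Q'):=\sup_{g\in\mathcal G(Q+Q')}\Bigl|\int h_g\,d(Q-Q')\Bigr| .
$$

**Theorem 3.** *If $\delta>\Delta(Q,Q')$, there are continuous maps $\phi:U(Q)\to U(Q')$ and $\psi:U(Q')\to U(Q)$ such that, for all $r>0$, $u\in U(Q)$ and $t\in[0,1]$,*

$$
F_{Q',r}(\phi(u))\ge F_{Q,r}(u)-\delta,\qquad F_{Q,r}\bigl((1-t)u+t\,\psi\phi(u)\bigr)\ge F_{Q,r}(u)-2\delta. \tag{3}
$$

*The same inequalities hold with $(Q,\phi)$ and $(Q',\psi)$ exchanged. Consequently,*

$$
\sup_{r>0}\ \sup_{k\ge0}\ d_B\bigl(\mathrm{PH}^\lambda_k(Q,r),\mathrm{PH}^\lambda_k(Q',r)\bigr)\le\Delta(Q,Q'). \tag{4}
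$$

The duality step below follows the proof of the dense model theorem [Gowers, 2010, Reingold et al., 2008].

*Proof.* Write $\mathcal G=\mathcal G(Q+Q')$ and define

$$
G_Q(u,g):=\int\bigl(2u(1-\lambda g)-u^2\bigr)\,dQ .
$$

This function is concave in $u$ and affine in $g$. Since $g\ge0$, the pointwise maximizer $u=(1-\lambda g)_+$ belongs to $U(Q)$, so

$$
\max_{u\in U(Q)}G_Q(u,g)=\int h_g\,dQ. \tag{5}
$$

Let $Q_1,Q_2\in\{Q,Q'\}$, $u\in U(Q_1)$ and $v\in U(Q_2)$. Put $\xi=(uQ_1+vQ_2)/2$, so that $g_{r,\xi}\in\mathcal G$. By the symmetry of $a_r$,

$$
c_{Q_2,r}(v)-c_{Q_1,r}(u)=2\int g_{r,\xi}\,d(vQ_2-uQ_1),
$$

and therefore

$$
F_{Q_2,r}(v)-F_{Q_1,r}(u)=G_{Q_2}(v,g_{r,\xi})-G_{Q_1}(u,g_{r,\xi}). \tag{6}
$$

It is thus enough to compare the functions $G$ for all $g\in\mathcal G$ at once.

Fix $u\in U(Q)$. The set $U(Q')$ is convex and weakly compact. The function $G_{Q'}(\cdot,g)$ is concave and norm continuous, hence weakly upper semicontinuous. Give $\mathcal G$ the supremum norm. The minimax theorem and (5) yield

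$$
\sup_{v\in U(Q')}\inf_{g\in\mathcal G}\bigl[G_{Q'}(v,g)-G_Q(u,g)\bigr]
=\inf_{g\in\mathcal G}\Bigl[\int h_g\,dQ'-G_Q(u,g)\Bigr]\ge-\Delta(Q,Q').
$$

Hence some $v_u\in U(Q')$ makes the inner infimum on the left strictly greater than $-\delta$.

Since $0\le g\le2$, the functions $G_Q(\cdot,g)$ are Lipschitz uniformly in $g$. So the same $v_u$ works on a neighborhood of $u$. Take a locally finite partition of unity on the metric space $U(Q)$ subordinate to these neighborhoods, and let $\phi$ be the corresponding convex combination of the $v_u$. By concavity,

$$
G_{Q'}(\phi(u),g)\ge G_Q(u,g)-\delta\qquad\text{for all }u\in U(Q),\ g\in\mathcal G .
$$

Construct $\psi$ in the same way. Then $G_Q(\psi\phi(u),g)\ge G_Q(u,g)-2\delta$ for all $g$. By concavity, this inequality holds along the segment from $u$ to $\psi\phi(u)$. Now (6) gives (3), and the exchanged statement follows by symmetry.

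By (3), the maps $\phi$ and $\psi$ lower the level by at most $\delta$, and their composites are homotopic to the inclusions which lower it by $2\delta$. They induce a $\delta$-interleaving in homology for every $r$ and $k$. Lemma 2 and stability give (4). $\Box$

It remains to bound $\Delta(P_n,P)$. We need a multiparameter form of Lévy's inequality. It is classical, and we include the short proof.

**Lemma 4.** *Fix $x_1,\dots,x_n,y_1,\dots,y_N\in\mathbb X$, and let $\epsilon_i$ be independent uniform signs. Put*

$$
Z_N:=\max_{t_1,\dots,t_N\in(0,\infty]}\ \sum_{i=1}^n\epsilon_i\prod_{j=1}^N\mathbf 1\{\rho(x_i,y_j)<t_j\}.
$$

*Then $\mathbb Ee^{\theta Z_N}\le2^Ne^{n\theta^2/2}$ for every $\theta>0$.*

*Proof.* Since $Z_0=\sum_i\epsilon_i$, it suffices to show that $\mathbb P(Z_N>z)\le2\,\mathbb P(Z_{N-1}>z)$ for every real $z$. Order the $x_i$ by increasing distance from $y_N$. If $Z_N>z$, there is a least $l\in\{0,\dots,n\}$ such that

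$$
\sum_{i\le l}\epsilon_i\prod_{j<N}\mathbf 1\{\rho(x_i,y_j)<t_j\}>z\quad\text{for some }t_1,\dots,t_{N-1}.
$$

This $l$ is a stopping time, and we can choose the $t_j$ as functions of $\epsilon_1,\dots,\epsilon_l$. Given these signs, the corresponding sum over $i>l$ is symmetric. It is nonnegative with probability at least $1/2$, and in that case $Z_{N-1}>z$. $\Box$

**Lemma 5.** *For every $x>0$, we have $\mathbb P\bigl(\Delta(P_n,P)\ge x\bigr)\le2\exp(3\lambda-nx^2/32)$.*

The idea is that $e^{-\lambda g}$ is exactly an average of indicators of intersections of about $3\lambda$ balls. The random centers of these balls play the part of the fingerprints in the container method. Symmetrization of a data-dependent class goes back at least to Cannon et al. [2002], and contraction was applied to sampled matrices by Rudelson and Vershynin [2007].

*Proof.* Let $\Delta^\pm:=\sup_{g\in\mathcal G(P+P_n)}\pm\int h_g\,d(P_n-P)$. Take an independent sample $X_1',\dots,X_n'$ with empirical measure $P_n'$, and put $\Lambda:=P+P_n+P_n'$.

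All suprema in this proof are measurable. Indeed, by bounded convergence we may restrict to rational radii, rational convex weights, rational masses at the sample points, and densities with respect to $P$ from a countable dense subset of $U(P)$.

*Step 1: symmetrization.* The class $\mathcal G(\Lambda)$ contains $\mathcal G(P+P_n)$, and it is unchanged when $X_i$ and $X_i'$ are exchanged. For $\theta>0$, Jensen's inequality, random exchanges and the Cauchy–Schwarz inequality give

$$
\mathbb Ee^{\theta n\Delta^\pm}
\le\mathbb E\exp\Bigl(\theta\sup_{g\in\mathcal G(\Lambda)}\sum_i\epsilon_i\bigl(h_g(X_i)-h_g(X_i')\bigr)\Bigr)
\le\mathbb E\exp\Bigl(2\theta\sup_{g\in\mathcal G(\Lambda)}\sum_i\epsilon_ih_g(X_i)\Bigr).
$$

*Step 2: contraction.* We have $h_g=\varphi(e^{-\lambda g})$, where $\varphi(s)=(1+\log s)_+^2$ and $\varphi(0)=0$. Since $1+\log s\le s$, the function $\varphi$ is $2$-Lipschitz on $[0,1]$. Applying contraction conditionally on both samples, we obtain

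$$
\mathbb Ee^{\theta n\Delta^\pm}\le\mathbb E\exp\Bigl(4\theta\sup_{g\in\mathcal G(\Lambda)}\sum_i\epsilon_ie^{-\lambda g(X_i)}\Bigr). \tag{7}
$$

*Step 3: Poisson representation.* Condition on both samples. Every $g\in\mathcal G(\Lambda)$ has the form

$$
g(x)=\int w(y,\rho(x,y))\,d\Lambda(y),\qquad w(y,s)=\sum_l\pi_l\,v_l(y)\,\mathbf 1\{s\ge2r_l\},
$$

where $\pi$ is a finite probability vector and $0\le v_l\le1$. For each $y$, the function $s\mapsto1-w(y,s)$ is a convex combination of indicators $\mathbf 1\{s<t\}$ with $t\in(0,\infty]$.

Independently of the signs, draw $N\sim\mathrm{Poisson}(3\lambda)$ and then $Y_1,\dots,Y_N$ i.i.d. from $\Lambda/3$. Then

$$
\mathbb E_{N,Y}\prod_{j=1}^N\bigl(1-w(Y_j,\rho(x,Y_j))\bigr)=\mathbb E\bigl(1-g(x)/3\bigr)^N=e^{-\lambda g(x)}.
$$

As a function of $x$, the product is a convex combination of the products of indicators in Lemma 4. The law of $(N,Y)$ does not depend on $g$. With $x_i=X_i$ and $y_j=Y_j$, it follows that

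$$
\sup_{g\in\mathcal G(\Lambda)}\sum_i\epsilon_ie^{-\lambda g(X_i)}\le\mathbb E_{N,Y}Z_N .
$$

By (7), Jensen's inequality and Lemma 4,

$$
\mathbb Ee^{\theta n\Delta^\pm}\le e^{8n\theta^2}\,\mathbb E2^N=e^{8n\theta^2+3\lambda}.
$$

Apply Markov's inequality with $\theta=x/16$ to $\Delta^+$ and to $\Delta^-$. $\Box$

We can now state the main result.

**Theorem 6.** *Let Assumption 1 hold, let $1\le\lambda<\infty$ and $\alpha\in(0,1)$, and define $\delta_n$ by (1). With probability at least $1-\alpha$, a single pair of maps between $U(P_n)$ and $U(P)$ satisfies (3) and its exchanged version with $\delta=\delta_n$ at every radius. In particular,*

$$
\mathbb P\Bigl(d_B\bigl(\mathrm{PH}^\lambda_k(P_n,r),\mathrm{PH}^\lambda_k(P,r)\bigr)\le\delta_n\ \text{ for all }r>0,\ k\ge0\Bigr)\ge1-\alpha .
$$

*Proof.* By Lemma 5, $\mathbb P(\Delta(P_n,P)\ge\delta_n)\le\alpha$. Apply Theorem 3 on the complementary event. $\Box$

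**Remark 7.** Shin [2016] chooses $r$ after inspecting the ordinary Rips diagram. Theorem 6 remains valid after any such choice. The same event covers every $\lambda'\in[1,\lambda]$, since we can multiply $\xi$ in (6) by $\lambda'/\lambda$. It also covers the filtrations in which $a_r$ is replaced by $1-K(\rho)$, for all nonincreasing right-continuous kernels $K$ with $K(0)=1$ and $K(\infty)=0$. Indeed, $1-K(\rho)$ is a mixture of the $a_r$, so we can integrate (3) over $r$, and the proof of Lemma 2 is unchanged.

## 3 How to infer the unrelaxed filtration

Because the maps in Theorem 6 do not depend on $r$, they give lower confidence bounds for the persistent Betti numbers of the unrelaxed population filtration.

**Corollary 8.** *On the event of Theorem 6, for all $r>0$, $k\ge0$ and $L\ge L'\ge8/\lambda$,*

$$
\operatorname{rank}\Bigl[H_k\bigl(D^\infty_L(P,2r)\bigr)\to H_k\bigl(D^\infty_{L'}(P,2r)\bigr)\Bigr]\ \ge\
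\operatorname{rank}\Bigl[H_k\bigl(D^\lambda_{L+\delta_n}(P_n,r)\bigr)\to H_k\bigl(D^\lambda_{L'-\delta_n}(P_n,2r)\bigr)\Bigr].
$$

*Proof.* By (3), the map on the right factors through the map induced by $D^\lambda_L(P,r)\subset D^\lambda_{L'}(P,2r)$. It suffices to deform $D^\lambda_L(P,r)$ into $D^\infty_L(P,2r)$ inside $D^\lambda_L(P,2r)$.

For $u\in D^\lambda_L(P,r)$, put $g=g_{r,uP}$ and $u'=u(1-\lambda g/2)_+$. Then $u'$ depends continuously on $u$, and

$$
m_P(u')\ge m_P(u)-\lambda\int ug\,dP=F^\lambda_{P,r}(u)>L.
$$

The function $u'$ vanishes outside $C=\{g<2/\lambda\}$. Since $\int u\,dP>L/2\ge4/\lambda$, any two points of $C$ are at distance less than $2r$ from a common point. So $a_{2r}$ vanishes on $C\times C$, and $u'\in D^\infty_L(P,2r)$.

Since $u'\le u\mathbf 1_C$, we also have $2\iint a_{2r}(x,y)u(x)u'(y)\,dP\,dP\le c_{P,2r}(u)$. For $u_t=(1-t)u+tu'$, this gives $c_{P,2r}(u_t)\le(1-t)c_{P,2r}(u)$. By concavity of $m_P$,

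$$
F^\lambda_{P,2r}(u_t)\ge(1-t)F^\lambda_{P,2r}(u)+t\,m_P(u')>L.\qquad\Box
$$

Next we let $\lambda\to\infty$ without changing the radius. Fix $r$, and call a Borel set $C$ a *$Q$-clique* if $c_{Q,r}(\mathbf 1_C)=0$.

**Lemma 9.** *Let $C_1,\dots,C_J$ be $Q$-cliques and let $\varepsilon,\eta>0$. Suppose that every $u\in U(Q)$ with $c_{Q,r}(u)\le\eta$ satisfies $\int_{\mathbb X\setminus C_j}u\,dQ<\varepsilon$ for some $j$. Then, for $\lambda\ge\max(1,1/\eta)$, the degree $k$ persistence modules of $D^\lambda(Q,r)$ and $D^\infty(Q,r)$ are $4(k+2)\varepsilon$-interleaved.*

*Proof.* Put $\tau=2(k+2)\varepsilon$. We claim that

$$
H_i(D^\lambda_L,D^\infty_L)\to H_i(D^\lambda_{L-\tau},D^\infty_{L-\tau})
$$

is zero for $i\le k+1$. This is clear if $\lambda=\infty$. If $L<0$, both spaces in the first pair are contractible. So let $\lambda<\infty$ and $L\ge0$. Then $c_{Q,r}\le1/\lambda\le\eta$ on $D^\lambda_L$.

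Any relative class is carried by a map $f:(S,S_0)\to(D^\lambda_L,D^\infty_L)$ from a finite simplicial pair of dimension at most $k+1$. The open sets $\{s:\int_{\mathbb X\setminus C_j}f(s)\,dQ<\varepsilon\}$ cover $S$. Subdivide $S$ so that the open star of each vertex $v$ lies in one of them, with index $j(v)$. Let $t_v(s)$ be the barycentric coordinates, and define

$$
f'(s):=f(s)\prod_v\Bigl(1-\min\{1,(k+2)t_v(s)\}\,\mathbf 1_{\mathbb X\setminus C_{j(v)}}\Bigr).
$$

This map is continuous. Some coordinate is at least $1/(k+2)$, so $f'(s)$ is supported on a clique. At most $k+2$ coordinates are positive, so

$$
0\le f'(s)\le f(s),\qquad\int\bigl(f(s)-f'(s)\bigr)\,dQ\le(k+2)\varepsilon.
$$

The straight-line homotopy from $f$ to $f'$ therefore never increases the conflict, and it lowers the mass by at most $\tau$. It is a homotopy of pairs in $(D^\lambda_{L-\tau},D^\infty_{L-\tau})$ which ends in $D^\infty_{L-\tau}$. This proves the claim.

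By the long exact sequence, lowering the level by $\tau$ kills both the kernel and the cokernel of $H_k(D^\infty_L)\to H_k(D^\lambda_L)$. Define a map in the other direction by lowering the level by $\tau$, choosing a preimage, and lowering the level by $\tau$ again. This map is well defined and linear. Together with the inclusion, it gives a $2\tau$-interleaving. $\Box$

**Theorem 10.** *Let Assumption 1 hold, and fix $r>0$ and $k\ge0$. The unrelaxed population module is q-tame, and $\mathrm{PH}^\lambda_k(P,r)\to\mathrm{PH}^\infty_k(P,r)$ in $d_B$ as $\lambda\to\infty$. Moreover, for every sequence $\lambda_n\to\infty$, including the constant sequence $\lambda_n=\infty$,*

$$
d_B\bigl(\mathrm{PH}^{\lambda_n}_k(P_n,r),\mathrm{PH}^\infty_k(P,r)\bigr)\to0\quad\text{almost surely.}
$$

*Proof.* Fix $\varepsilon>0$. The function $c_{P,r}$ is the quadratic form of a compact operator, so it is weakly continuous on the weakly compact set $U(P)$. If $c_{P,r}(u)=0$, then $\{u>0\}$ is a $P$-clique. Hence the weakly open sets

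$$
V_C:=\Bigl\{u:\int_{\mathbb X\setminus C}u\,dP<\varepsilon\Bigr\},\qquad C\text{ a }P\text{-clique},
$$

cover $\{c_{P,r}=0\}$. Choose a finite subcover $V_{C_1},\dots,V_{C_J}$. By compactness, there is $\eta\in(0,1)$ such that $c_{P,r}>2\eta$ outside its union. Thus Lemma 9 applies to $P$. Since $\varepsilon$ is arbitrary, the unrelaxed module is a limit of q-tame modules in the interleaving distance. It is therefore q-tame, and the first convergence follows.

We now show that, almost surely, Lemma 9 applies to $P_n$ for all large $n$, with the same $C_j$, $\varepsilon$ and $\eta$. Almost surely, each $C_j$ is a $P_n$-clique for every $n$. Choose a finite Borel partition which refines the $C_j$, and a function $b$ constant on products of cells, such that $\iint|a_r-b|\,dP\,dP<\eta/2$. By the strong law for U-statistics, almost surely the same inequality holds for $P_n$ for all large $n$, and $P_n(B)\to P(B)$ for every cell $B$.

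On this event, suppose that for infinitely many $n$ some $u_n\in U(P_n)$ satisfies

$$
c_{P_n,r}(u_n)\le\eta\quad\text{and}\quad\int_{\mathbb X\setminus C_j}u_n\,dP_n\ge\varepsilon\ \text{ for all }j.
$$

Along a subsequence, $\int_Bu_n\,dP_n\to\int_Bu\,dP$ on every cell, for some step function $u\in U(P)$. Then $\iint b(x,y)u(x)u(y)\,dP\,dP\le3\eta/2$, so $c_{P,r}(u)\le2\eta$. But $u$ lies in no $V_{C_j}$, which is a contradiction.

Finally, put $\lambda_0=1/\eta$ and compare, in order, the diagrams with parameters

$$
(\lambda_n,P_n),\quad(\infty,P_n),\quad(\lambda_0,P_n),\quad(\lambda_0,P),\quad(\infty,P).
$$

For large $n$, Lemma 9 bounds the first, second and fourth distances by $4(k+2)\varepsilon$. The third tends to zero almost surely, by Theorem 6 with $\alpha=n^{-2}$ and the Borel–Cantelli lemma. Let $\varepsilon\to0$ along a sequence. $\Box$

For the box kernel, this limit is the target of Shin [2016], up to the normalizing constant of the kernel.

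**Corollary 11.** *Let $\mathbb X=\mathbb R^d$ with the maximum norm, and let $p_r(x):=P(\{y:\|x-y\|_\infty<r\})$. Then $\mathrm{PH}^\infty_k(P,r)$ is at bottleneck distance zero from the degree $k$ diagram of the upper level sets of $p_r$.*

*Proof.* Finitely many open boxes which meet pairwise have a common point, so the Rips complex is the nerve of the balls. By Lemma 1 and the multicover nerve theorem, the assertion holds for $P_n$ and the corresponding estimator $\widehat p_r$. Boxes form a Glivenko–Cantelli class, so $\|\widehat p_r-p_r\|_\infty\to0$ almost surely. Apply stability and Theorem 10. $\Box$

## 4 How narrow a confidence band can be

**Theorem 12.** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$ and $\lambda\in[3,\infty]$, there are a finite subset $\mathbb X$ of a Euclidean space and a radius $r$ such that every estimator $\widehat D$ based on $X_1,\dots,X_n$ satisfies*

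$$
\sup_P\ \mathbb P\Bigl(d_B\bigl(\widehat D,\mathrm{PH}^\lambda_0(P,r)\bigr)>c\sqrt{\min(\lambda,n)/n}\Bigr)\ge\frac14 .
$$

*Proof.* Every finite graph is a Euclidean Rips graph. To see this, take vectors with Gram matrix $I+tA$, where $A$ is the adjacency matrix and $t>0$ is small, and let $2r=\sqrt2$.

The degree $0$ diagram has exactly one infinite bar, born at $\beta(P):=\sup_uF^\lambda_{P,r}(u)$. So it suffices to prove the lower bound for estimating $\beta(P)$.

*Step 1: a formula for $\beta$.* If every point has mass $p_x\ge1/\lambda$, then

$$
\beta(P)=\max\{P(C):C\text{ is a clique}\}. \tag{8}
$$

This is clear for $\lambda=\infty$, and indicators give the inequality $\ge$ in general. For the other inequality we use the argument of Motzkin and Straus. In the variables $\mu_x=p_xu(x)$, the score is

$$
\sum_x(2\mu_x-\mu_x^2/p_x)-\lambda\sum_{x,y}a_r(x,y)\mu_x\mu_y .
$$

Extend it to all $\mu\ge0$. When mass is moved between nonadjacent points $x$ and $y$, the score is a quadratic with leading coefficient $2\lambda-1/p_x-1/p_y\ge0$. So we can empty one of the two points without lowering the score. Repeating this leaves $\mu$ supported on a clique $C$, where the score is at most $P(C)$.

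*Step 2: bounded $\min(\lambda,n)$.* Take two nonadjacent points with masses $(\frac12,\frac12)$ or $(\frac12+t,\frac12-t)$, where $t=1/(6\sqrt n)$. By (8), the two values of $\beta$ differ by $t$. The $\chi^2$ divergence between the sample laws is at most $e^{1/9}-1$, so their total variation distance is below $1/4$. The two-point testing bound proves the theorem when $\min(\lambda,n)$ is below any given absolute constant.

*Step 3: the general construction.* Otherwise, choose a large $M$ divisible by $6$ with $\min(\lambda,n)/32\le M\le\min(\lambda,n)/16$. Take Gallager's matrix, and let $V_i$ be the set of three rows in which column $i$ is nonzero. We use the consistency graph of Feige et al. [1996]. Its vertices are the pairs $(i,b)$ with $i\le M$ and $b\in\mathbb F_2^{V_i}$. Two vertices are adjacent when their assignments agree on common rows. The maximal cliques are

$$
C_z=\{(i,z|_{V_i}):i\le M\},\qquad z\in\mathbb F_2^{M/2}.
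$$

Let $\chi(b)\in\{\pm1\}$ be the parity of $b$, and put $s(z)_i:=\chi(z|_{V_i})$. Define $\theta\in(0,1/2)$ by $2\theta^2n/M=4^{-1/\gamma}$. For $s\in\{\pm1\}^M$, define

$$
P_s(i,b):=\frac{1+\theta s_i\chi(b)}{8M}.
$$

All masses are at least $1/(16M)\ge1/\lambda$. By (8),

$$
\beta(P_s)=\frac18\Bigl(1+\frac\theta M\max_z\langle s,s(z)\rangle\Bigr).
$$

Under prior 1, let $s=s(z)$ with $z$ uniform. Then $\beta=(1+\theta)/8$. Under prior 0, let $s$ be uniform. By Hoeffding's inequality, $\beta\le(1+0.9\,\theta)/8$ except with probability $2^{M/2}e^{-0.405M}\le e^{-0.05M}$.

*Step 4: the priors are indistinguishable.* Condition on the first coordinates of the observations, whose law does not depend on $s$. Let $n_i$ of them equal $i$. Let $q_i^\pm$ be the joint mass function of their second coordinates when $s_i=\pm1$, and put

$$
\ell_i:=\frac{q_i^+-q_i^-}{q_i^++q_i^-}.
$$

Under prior 0, the $\ell_i$ are conditionally independent and centered. Their conditional second moments are at most

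$$
\sum\Bigl(\sqrt{q_i^+}-\sqrt{q_i^-}\Bigr)^2=2\bigl(1-(1-\theta^2)^{n_i/2}\bigr)\le2n_i\theta^2 .
$$

The likelihood ratio of the two mixtures is

$$
\mathbb E_z\prod_i\bigl(1+s(z)_i\ell_i\bigr)=\sum_T\prod_{i\in T}\ell_i,
$$

where $T$ runs over the sets of columns which sum to zero. The terms are orthogonal, and every nonempty $T$ has at least $\gamma M$ elements. The multinomial counts satisfy $\mathbb E\prod_{i\in T}n_i\le(n/M)^{|T|}$. Hence the $\chi^2$ divergence between the mixtures is at most

$$
2^M(2\theta^2n/M)^{\gamma M}=2^{-M}.
$$

So the two error probabilities of any test sum to at least $1-2^{-M/2}$.

Suppose that an estimator were within $\theta/200$ of $\beta(P)$ with probability at least $3/4$ for every $P$. Comparing it with $(1+0.95\,\theta)/8$ would give a test whose errors sum to at most $1/2+e^{-0.05M}$. This is impossible for large $M$. Since $\theta$ is of order $\sqrt{\min(\lambda,n)/n}$, the theorem follows. $\Box$

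### 4.1 Toy examples

**A circle with outliers.** Let $P$ be uniform on a round circle in a Euclidean space of any dimension. Let $2r$ be the chord of a quarter arc, and take $\lambda=15$. On the Fourier mode $j$, the operator with kernel $a_r$ has eigenvalue $1/2$ if $j=0$, and $-\sin(\pi j/2)/(\pi j)$ otherwise. For $|j|\ge2$ this is at least $-1/(5\pi)>-1/15$. Thus, if the first Fourier coefficient $\widehat u_1$ vanishes,

$$
F^{15}_{P,r}(u)\le2\widehat u_0-\tfrac{17}2\widehat u_0^2\le\tfrac2{17}.
$$

The indicators of quarter arcs have score $1/4$. They form a loop along which $\widehat u_1$ winds once around zero. So $\mathrm{PH}^{15}_1(P,r)$ has a bar containing $(2/17,1/4)$, of length at least $9/68$.

Now replace a fraction $\varepsilon$ of $P$ by an arbitrary distribution. Since $0\le h_g\le1$, Theorem 3 shows that the diagram moves by at most $\varepsilon$. If $4\delta_n+2\varepsilon<9/68$, then with probability at least $1-\alpha$ the sample diagram has a bar longer than $2\delta_n$, which the band declares significant. The constants in (1) are conservative: for $\alpha=0.2$ and $\varepsilon=0$, this condition asks for about $1.4\times10^6$ points.

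**Antipodal pairs in the plane.** Place $2N$ equally spaced points on a circle of radius $r$. Only antipodal pairs violate the Rips condition. Take $\lambda=\infty$. The uniform distribution on all the points has $\beta=1/2$. The uniform distribution on one randomly chosen point from each pair has $\beta=1$. The two samples can be coupled to agree unless some pair is drawn twice, which has probability at most $n^2/N$. Letting $N\to\infty$ shows that, for any $n$ and any $\alpha<1/2$, no band of fixed half-width less than $1/4$ covers the unrelaxed diagram for all distributions on $\mathbb R^2$. In particular, Theorem 10 has no uniform rate even in the plane.
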